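\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}
\newcommand{\pb}{\bar p}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cut}{cut}

\title{Lipschitz Selections of Nonconvex Sets\\ with Applications to Robinson Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
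\begin{document}
\maketitle

\noindent{\bf Abstract.} We construct a selection that is Lipschitz in the Hausdorff metric on a class of nonconvex compact subsets of $\R^n$. The class is defined by one condition: the point at relative position $t$ on a chord of length $\ell$ lies within $\eps_n t\ell$ of the set, where $\eps_n=(33n)^{-n}$. The selection is semialgebraic on semialgebraic families. It yields local Lipschitz selections of Lipschitz multifunctions with prox-regular or uniformly subsmooth values over arbitrary metric spaces, and for this conclusion the linear rate in $t$ cannot be relaxed. We apply it to systems $g(p,x)\in C$ that are smooth in $x$, with a compact partial derivative and a subsmooth (for example, convex) set $C$. Such a system is Robinson stable if and only if feasibility can be restored by a single-valued operator whose displacement is bounded by a multiple of the residual and which is Lipschitz jointly in $x$ and in the data. If $x\in\R^n$, the assumptions hold at every solution, and the solution graph is proper over the parameter space, then this graph is a fibration.

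\section{Introduction and Discussion}

We consider parametric constraint systems and their solution maps
\begin{equation}\label{pcs}
g(p,x)\in C,\qquad \Gamma(p):=\{x\in X\mid g(p,x)\in C\}.
\end{equation}
Here $p$ ranges over a topological space $P$, the mapping $g\colon P\times X\to Y$ takes values in a normed space, $X$ is a normed space, and $C\subset Y$ is closed. The main case is $X=\R^n$. The following property originates in Robinson's work \cite{Rob76}; it was named and systematically studied by Gfrerer and Mordukhovich \cite{GM}.

\begin{Definition}[Robinson stability]
System \eqref{pcs} is {\sc Robinson stable} (RS) at $(\pb,\xb)\in\gph\Gamma$ with modulus $\kappa$ if
\begin{equation}\label{rs}
\dist\big(x;\Gamma(p)\big)\le\kappa\dist\big(g(p,x);C\big)\quad\text{for all }(p,x)\text{ near }(\pb,\xb).
\end{equation}
\end{Definition}

The conditions for \eqref{rs} found in \cite{GM} apply well beyond metric regularity, and related criteria were developed in \cite{BY,BGO,HYY}. The stability conclusion drawn from \eqref{rs} in \cite[Theorem~5.1]{GM} is set-valued: if $g$ is Lipschitz, then $\Gamma$ is Lipschitz-like. This says that each solution for one parameter is close to some solution for another. It does not say that solutions can be chosen consistently, and a Lipschitz-like map may have no continuous selection at all. We therefore ask whether Robinson stability supports an {\em implicit function theorem}. Is there a Lipschitz function $p\mapsto x(p)\in\Gamma(p)$? Is there a Lipschitz rule that corrects every nearly feasible point?

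The usual constructions do not answer these questions. The nearest feasible point may fail to be Lipschitz in $p$ even for linear inequalities satisfying the Mangasarian--Fromovitz condition, as Robinson showed \cite{Rob82}. Selection theorems of Bartle--Graves type \cite{Don,DR} rely on metric regularity of a linearization. Under RS alone the linearization need not be metrically regular, and the sets $\Gamma(p)$ may be nonconvex, have empty interior, and change dimension with $p$.

What is needed is a Lipschitz selection theorem for nonconvex sets. For {\em convex} compact subsets of $\R^n$ the Steiner point is a Lipschitz selection, and it leads to Lipschitz parametrizations of convex-valued maps \cite{AF,Orn}; see \cite{FS,PY,Shv} for far-reaching developments. For nonconvex values, Michael's theorem on paraconvex sets \cite{Mic} gives continuous selections. Lipschitz selections are available when the parameter space is an interval \cite{Her}, and Lipschitz parametrizations when the values are smooth solids \cite{IB}. Smooth paths inside a fixed nonconvex feasible region are studied in \cite{LNT}. We know of no earlier Lipschitz selection theorem over general metric spaces even for sets of uniformly positive reach.

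The main result of this paper, Theorem~\ref{thm:sel}, is such a theorem. The Steiner point of the convex hull is close to a nearly convex set, but it need not belong to it. Repeating the construction on smaller and smaller scales does not help directly, since the Lipschitz constants accumulate. We use a procedure that stops after $n$ steps. Each step intersects the set with a degenerate ellipsoid that is flat in a direction in which the set is long. The ellipsoid depends on the set in a Lipschitz way, and each step lowers the dimension. No integration is involved, so the selection is semialgebraic on semialgebraic families, which the Steiner point is not. We have not found this last property in the literature even for convex values; see \cite{AT} for definable continuous selections and \cite{PR} for definable Lipschitz selections of maps whose values are affine subspaces.

Section~2 introduces the class of sets and the standing assumptions. Section~3 proves the selection theorem and derives a retraction that is Lipschitz jointly in the point and in the set. It also shows that the linear rate in our hypothesis is optimal for local selections.

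Section~4 returns to \eqref{pcs}. If $g$ is smooth in $x$ with a compact partial derivative and $C$ is subsmooth, then RS is equivalent to the existence of a Lipschitz operator restoring feasibility. These assumptions cover all finite-dimensional smooth systems with convex $C$, as well as the subamenable sets $C$ of \cite{GM}. No differentiability in $p$ is required. Examples show that none of the three assumptions can be dropped; in particular, the result fails for general disjunctive systems.

Section~5 gives global consequences for $X=\R^n$, and Section~6 lists some open questions.

\section{Preliminaries from Variational Analysis}

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for other norms, including operator norms. The symbols $\B$ and $\B(x;r)$ denote closed balls, $d_H$ is the Hausdorff distance, $h_K(u):=\sup_{x\in K}\la u,x\ra$ is the support function, and $\widehat N_K(x)$ is the regular normal cone. The space of nonempty compact subsets of $\R^n$ with the metric $d_H$ is denoted by $\K$. {\em Definable} means semialgebraic or, more generally, definable in a fixed o-minimal expansion of the real field. An operation on sets is called definable if it maps definable families to definable families.

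\begin{Definition}[$\eps$-convex and subsmooth sets]
A closed subset $K$ of a normed space is {\sc $\eps$-convex on} a set $W$ if
\begin{equation}\label{chord}
\dist\big(y+t(z-y);K\big)\le\eps t\|z-y\|\quad\text{for all }y,z\in K\cap W,\ t\in[0,1].
\end{equation}
If $W$ is the whole space, $K$ is called {\sc $\eps$-convex}. The set $K$ is {\sc subsmooth} at $\bar z\in K$ if for each $\eps>0$ it is $\eps$-convex on some neighborhood of $\bar z$.
\end{Definition}

We denote by $\K_\eps$ the family of $\eps$-convex members of $\K$. Primal conditions like \eqref{chord} were studied by Ngai and Penot \cite{NP}. Subsmoothness was originally defined through normals \cite{ADT}. The following elementary lemma shows that in $\R^n$ the original property implies the one used here.

\begin{Lemma}[from normals to chords]\label{lem:normal}
Let $K\subset\R^n$ be closed, $y,z\in K$, and $0\le\eps\le1/2$. Suppose that
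\[
\la v,y-\xi\ra\le\eps|v||y-\xi|\quad\text{and}\quad\la v,z-\xi\ra\le\eps|v||z-\xi|
\]
whenever $\xi\in K$ lies within $|z-y|/2$ of the segment $[y,z]$ and $v\in\widehat N_K(\xi)$. Then $\dist(y+t(z-y);K)\le4\eps t|z-y|$ for all $t\in[0,1]$.
\end{Lemma}
\begin{proof}
Let $\xi$ be a projection of $w:=y+t(z-y)$ on $K$, and put $d:=|w-\xi|\le|z-y|/2$. If $d>0$, then $v:=(w-\xi)/d\in\widehat N_K(\xi)$, and
\[
d=(1-t)\la v,y-\xi\ra+t\la v,z-\xi\ra\le\eps\big(2t(1-t)|z-y|+d\big).
\]
Solving for $d$ gives the claim.
\end{proof}

A closed set $K\subset\R^n$ is {\em $r$-prox-regular} if $\la v,z-\xi\ra\le|v||z-\xi|^2/(2r)$ for all $\xi,z\in K$ and $v\in\widehat N_K(\xi)$. Such sets are subsmooth by Lemma~\ref{lem:normal}. The subamenable sets of \cite[Definition~2.2]{GM} are subsmooth too. Indeed, such a set is locally $q^{-1}(Q)$, where $q$ is of class $\mathcal C^1$, $Q$ is closed and convex, and an error bound holds with some modulus $\kappa$. The left-hand side of \eqref{chord} is then at most
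\[
\kappa\big|q\big(y+t(z-y)\big)-q(y)-t\big(q(z)-q(y)\big)\big|=o(1)\,t|z-y|\quad\text{as }y,z\to\bar z.
\]

In Section~4 we assume that $g$ is continuous at the reference point $(\pb,\xb)\in\gph\Gamma$ and impose the following {\em standing assumptions}.
\begin{itemize}
\item[(A1)] There is a bounded linear operator $A\colon X\to Y$ such that for each $\mu>0$ the mappings $g(p,\cdot)-A$ are $\mu$-Lipschitz on a common neighborhood of $\xb$ for all $p$ near $\pb$.
\item[(A2)] The operator $A$ is compact.
\item[(A3)] The set $C$ is subsmooth at $g(\pb,\xb)$.
\end{itemize}
Assumption (A1) holds with $A=\nabla_xg(\pb,\xb)$ if $\nabla_xg$ exists near $(\pb,\xb)$ and is continuous at this point. Assumption (A2) is automatic if $X$ or $Y$ is finite-dimensional.

\section{Lipschitz Selections of Nonconvex Sets}

We first show that an $\eps$-convex set can be intersected stably with a convex set in transversal position. For $\eps=0$, estimates of this kind are classical \cite{Mor}.

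\begin{Lemma}[transversal intersections]\label{lem:int}
Let $0\le\eps\le\theta\le1$ with $\theta>0$, let $K\in\K_\eps$ have diameter $D>0$, and let $Q\in\K$ be convex. Suppose that
\begin{equation}\label{trans}
h_K(u)+h_Q(-u)\ge4\theta D\quad\text{whenever }|u|=1.
\end{equation}
Then $K\cap Q$ is nonempty and $(1+\theta^{-1})\eps$-convex, and
\begin{equation}\label{eb}
\dist(x;K\cap Q)\le\theta^{-1}\dist(x;Q)\quad\text{for all }x\in K.
\end{equation}
\end{Lemma}
\begin{proof}
Fix $x\in K$, and let $z$ minimize $\varphi:=\dist(\cdot;Q)+\theta|\cdot-x|$ over $K$. Suppose that $z\notin Q$. Then $\dist(\cdot;Q)$ is differentiable at $z$, and its gradient is a unit vector $u$ with $h_Q(u)\le\la u,z\ra$. Applying \eqref{trans} to $-u$ gives $y\in K$ with $\la u,y-z\ra\le-4\theta D$. For $t\in(0,1]$ choose $z_t\in K$ with $|z_t-z-t(y-z)|\le\eps tD$. Then
\[
\varphi(z_t)-\varphi(z)\le tD\big(-4\theta+\eps+\theta(1+\eps)\big)+o(t)\le-\theta tD+o(t),
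\]
which contradicts the choice of $z$. Hence $z\in K\cap Q$ and $\theta|z-x|=\varphi(z)\le\varphi(x)=\dist(x;Q)$. This proves \eqref{eb}.

Now let $y,z\in K\cap Q$ and $w:=y+t(z-y)\in Q$. Choose $w'\in K$ with $|w'-w|\le\eps t|z-y|$. Since $\dist(w';Q)\le|w'-w|$, estimate \eqref{eb} gives $\dist(w;K\cap Q)\le(1+\theta^{-1})\eps t|z-y|$.
\end{proof}

We would like to slice $K$ through the midpoint of a diameter, orthogonally to that diameter. Diameters do not depend continuously on $K$, however. The next lemma replaces them by a weighted average of long approximate chords, each encoded by its midpoint and a matrix of rank one.

\begin{Lemma}[averaged long chords]\label{lem:avg}
There are definable Lipschitz mappings on $\K$ assigning to each $K$ a point $c=c(K)\in\R^n$ and a symmetric positive semidefinite matrix $M=M(K)$ such that, with $D:=\diam K$,
\begin{equation}\label{cM}
\|M\|\ge\frac D{4n}\quad\text{and}\quad h_K(u)\ge\la u,c\ra+\la Mu,u\ra-\frac D{8n}\ \text{ whenever }|u|=1.
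\end{equation}
Moreover, $c(\{a\})=a$ and $M(\{a\})=0$.
\end{Lemma}
\begin{proof}
Put $\eta:=1/(16n)$. Fix a finite set $Z\subset\sqrt n\,\B$ with $\sqrt n\,\B\subset Z+\eta\B$, and let $J$ be the set of pairs $j=(z,z')\in Z\times Z$ with $|z-z'|\ge1/2$. For such a pair define
\[
c_j:=\frac{z+z'}2,\qquad M_j:=\frac{(z-z')(z-z')^T}{2|z-z'|}.
\]
Then $M_j$ is positive semidefinite, its trace is at least $1/4$, and $\la M_ju,u\ra\le|\la u,z-z'\ra|/2$ for all unit vectors $u$.

Let $b=b(K)$ be the center of the smallest box containing $K$ with sides parallel to the coordinate axes. Then $K\subset b+D\sqrt n\,\B$, and both $b$ and $D$ are Lipschitz functions of $K$. Hence so are the weights
\[
w_j:=\Big(2\eta D-\max\big\{\dist(b+Dz;K),\dist(b+Dz';K)\big\}\Big)_+,\qquad w:=\sum_{j\in J}w_j.
\]
Suppose that $D>0$. The endpoints of a diameter of $K$ lie within $\eta D$ of points $b+Dz$ and $b+Dz'$ with $z,z'\in Z$. Then $|z-z'|\ge1-2\eta\ge1/2$, so $(z,z')\in J$ and $w\ge\eta D$. Set
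\[
\lambda_j:=\frac{w_j}w,\qquad c:=b+\sum_{j\in J}D\lambda_jc_j,\qquad M:=\sum_{j\in J}D\lambda_jM_j.
\]
If $D=0$, we interpret $D\lambda_j$ as $0$. These formulas are definable and give the stated values on singletons.

To verify the Lipschitz property, mark by a tilde the quantities belonging to a second set. If both diameters are positive, then
\[
|D\lambda_j-\tilde D\tilde\lambda_j|\le|D-\tilde D|+\frac Dw\big(|w_j-\tilde w_j|+|w-\tilde w|\big),
\]
and $D/w\le1/\eta$. If one of them vanishes, the left-hand side is at most $|D-\tilde D|$. Thus $c$ and $M$ are Lipschitz on $\K$.

It remains to check \eqref{cM} for $D>0$. The trace of $M$ is at least $D/4$, which gives the first inequality. If $\lambda_j>0$, then both $b+Dz$ and $b+Dz'$ lie within $2\eta D$ of $K$. Therefore
\[
h_K(u)\ge\la u,b+Dc_j\ra+\tfrac12D|\la u,z-z'\ra|-2\eta D\ge\la u,b+Dc_j\ra+D\la M_ju,u\ra-2\eta D.
\]
Averaging with the weights $\lambda_j$ gives the second inequality.
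\end{proof}

Define the ellipsoid and the cutting operation
\begin{equation}\label{cut}
Q(K):=c(K)+\big(\|M(K)\|I-M(K)\big)\B,\qquad\cut(K):=K\cap Q(K).
\end{equation}
The ellipsoid is flat along every leading eigenvector of $M(K)$, and no choice among these eigenvectors has to be made.

\begin{Proposition}[properties of the cut]\label{prop:cut}
Let $0\le\eps\le1/(32n)$. Then:

{\bf(i)} The operation $\cut$ maps $\K_\eps$ into $\K_{33n\eps}$ and fixes singletons.

{\bf(ii)} If $K\in\K_\eps$ is not a singleton, the affine hull of $\cut(K)$ has smaller dimension than that of $K$.

{\bf(iii)} The operation $\cut$ is Lipschitz on $\K_\eps$ with a constant depending only on $n$.
\end{Proposition}
\begin{proof}
For a singleton we have $Q(K)=K$. Let $D>0$, and put $m:=\|M\|$ and $Q:=Q(K)$. For every unit vector $u$,
\[
h_Q(-u)=-\la u,c\ra+|(mI-M)u|\ge-\la u,c\ra+m-\la Mu,u\ra.
\]
Adding this to \eqref{cM} gives
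\[
h_K(u)+h_Q(-u)\ge m-\frac D{8n}\ge\frac D{8n}.
\]
Thus Lemma~\ref{lem:int} applies with $\theta=1/(32n)$, and (i) follows.

To prove (ii), take a unit vector $u$ with $Mu=mu$. The function $\la u,\cdot\ra$ is constant on $Q$. It is not constant on $K$, because \eqref{cM} gives $h_K(u)+h_K(-u)\ge2m-D/(4n)>0$.

To prove (iii), observe that Lemma~\ref{lem:avg} provides $\gamma=\gamma(n)$ with $d_H(Q(K),Q(K'))\le\gamma\,d_H(K,K')$. Let $K,K'\in\K_\eps$, $\delta:=d_H(K,K')$, and $x'\in\cut(K')$. Choose $x\in K$ with $|x-x'|\le\delta$. Then $\dist(x;Q(K))\le(1+\gamma)\delta$. Estimate \eqref{eb}, which is trivial if $K$ is a singleton, yields
\[
\dist\big(x';\cut(K)\big)\le\big(1+32n(1+\gamma)\big)\delta.
\]
Interchanging $K$ and $K'$ completes the proof.
\end{proof}

The main theorem now follows by cutting $n$ times.

\begin{Theorem}[Lipschitz selection of nonconvex sets]\label{thm:sel}
Let $\eps_n:=(33n)^{-n}$. There are a constant $L_n$ and a definable mapping $\sigma\colon\K_{\eps_n}\to\R^n$ such that
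\[
\sigma(K)\in K\quad\text{and}\quad|\sigma(K)-\sigma(K')|\le L_n\,d_H(K,K')\quad\text{for all }K,K'\in\K_{\eps_n}.
\]
\end{Theorem}
\begin{proof}
Put $K_0:=K$ and $K_{i+1}:=\cut(K_i)$. By induction, Proposition~\ref{prop:cut}(i) shows that $K_i$ is nonempty and $(33n)^{i-n}$-convex for $0\le i\le n$. For $i\le n-1$ this constant is less than $1/(32n)$, so the proposition applies at each step. By (ii), the set $K_n$ consists of a single point of $K$, which we call $\sigma(K)$. The mapping $\sigma$ is Lipschitz by (iii). It is definable because the operations in \eqref{cut} are definable.
\end{proof}

To localize this result, we truncate a set by a ball whose radius is twice the distance to it. This device comes from the parametrization of convex-valued maps \cite{AF,Orn}. Let $K\subset\R^n$ be nonempty and closed, let $x\in\R^n$, and put $d:=\dist(x;K)$. Call the pair $(K,x)$ {\em admissible} if $K$ is $(\eps_n/8)$-convex on $\B(x;3d)$, and in this case define
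\begin{equation}\label{Pi}
T(K,x):=K\cap\B(x;2d),\qquad\Pi(K,x):=\sigma\big(T(K,x)\big).
\end{equation}

\begin{Theorem}[jointly Lipschitz retraction]\label{thm:ret}
The mapping $\Pi$ is well defined and definable on admissible pairs, and it satisfies $\Pi(K,x)\in K$ and $|\Pi(K,x)-x|\le2\dist(x;K)$. If $(K,x)$ and $(K',x')$ are admissible and
\begin{equation}\label{delta}
T(K,x)\subset K'+\delta\B,\qquad T(K',x')\subset K+\delta\B,
\end{equation}
then
\[
|\Pi(K,x)-\Pi(K',x')|\le22L_n\big(|x-x'|+\delta\big).
\]
\end{Theorem}
\begin{proof}
Put $\eps:=\eps_n/8\le1/6$ and $T:=T(K,x)$, and let $x_0$ be a projection of $x$ on $K$. We claim that
\begin{equation}\label{ball}
\dist(z;T)\le7\big(|z-x|-2d\big)_+\quad\text{for all }z\in K\cap\B(x;3d).
\end{equation}
Suppose that $a:=|z-x|-2d\in(0,d]$. Put $t:=2a/(d+a)\in(0,1]$ and $z_t:=z+t(x_0-z)$. Then
\[
|z_t-x|\le(1-t)(2d+a)+td=2d-a,\qquad t|x_0-z|\le t(3d+a)\le6a.
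\]
By admissibility there is a point of $K$ within $6\eps a\le a$ of $z_t$. It belongs to $T$ and lies within $7a$ of $z$, which proves \eqref{ball}.

Let $y,z\in T$ and $w:=y+t(z-y)$ with $t\in[0,1]$. Choose $w'\in K$ with $|w'-w|\le\eps t|z-y|\le d$. Since $|w-x|\le2d$, estimate \eqref{ball} gives $\dist(w';T)\le7|w'-w|$. Hence $\dist(w;T)\le8\eps t|z-y|$. Thus $T\in\K_{\eps_n}$, and $\Pi(K,x)$ is well defined. The first assertions now follow from \eqref{Pi} and Theorem~\ref{thm:sel}.

Assume \eqref{delta}, and put $\tau:=|x-x'|+\delta$ and $d':=\dist(x';K')$. Applying \eqref{delta} to nearest points gives $|d-d'|\le\tau$. For $z'\in T(K',x')$ choose $z\in K$ with $|z-z'|\le\delta$. Then $|z-x|\le2d'+\tau\le2d+3\tau$. If $3\tau\le d$, then $\dist(z;T)\le21\tau$ by \eqref{ball}. Otherwise $\dist(z;T)\le|z-x_0|\le3d+3\tau\le12\tau$. In both cases $\dist(z';T)\le22\tau$. By symmetry, $d_H(T,T(K',x'))\le22\tau$, and it remains to apply Theorem~\ref{thm:sel}.
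\end{proof}

Recall that a multifunction $\Gamma$ on a metric space $(P,\rho)$ is {\em Lipschitz-like} around $(\pb,\xb)\in\gph\Gamma$ with modulus $\ell$ if $\Gamma(p)\cap U\subset\Gamma(p')+\ell\rho(p,p')\B$ for some neighborhood $U$ of $\xb$ and all $p,p'$ near $\pb$.

\begin{Corollary}[selections of nonconvex-valued maps]\label{cor:maps}
\

{\bf(i)} Let $(P,\rho)$ be any metric space, and let $\Gamma\colon P\tto\R^n$ be closed-valued and Lipschitz-like around $(\pb,\xb)$ with modulus $\ell$. Suppose that the sets $\Gamma(p)$ with $p$ near $\pb$ are $(\eps_n/8)$-convex on a common neighborhood of $\xb$. Then $R(p,x):=\Pi(\Gamma(p),x)$ is defined near $(\pb,\xb)$ and satisfies there
\[
|R(p,x)-R(p',x')|\le22L_n\big(|x-x'|+\ell\rho(p,p')\big).
\]
In particular, $R(\cdot,\xb)$ is a local Lipschitz selection of $\Gamma$ through $(\pb,\xb)$.

{\bf(ii)} If $K,K'\subset\R^n$ are $r$-prox-regular and $\dist(x;K),\dist(x';K')\le\eps_nr/144$, then
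\[
|\Pi(K,x)-\Pi(K',x')|\le22L_n\big(|x-x'|+d_H(K,K')\big).
\]
\end{Corollary}
\begin{proof}
In (i) we have $d=\dist(x;\Gamma(p))\le|x-\xb|+\ell\rho(p,\pb)$. Hence the balls $\B(x;3d)$ shrink to $\xb$ as $(p,x)\to(\pb,\xb)$, and Theorem~\ref{thm:ret} applies with $\delta=\ell\rho(p,p')$.

In (ii), let $y,z\in K\cap\B(x;3d)$. The points $\xi$ in Lemma~\ref{lem:normal} lie within $9d$ of both $y$ and $z$, so the lemma applies with $\eps=9d/(2r)$. Since $4\eps\le\eps_n/8$, the pair $(K,x)$ is admissible, and so is $(K',x')$.
\end{proof}

For continuous selections, Michael's paraconvexity \cite{Mic} needs no factor $t$ on the right-hand side of \eqref{chord}. For Lipschitz selections this factor cannot be weakened at all.

\begin{Theorem}[optimality of the linear rate]\label{thm:sharp}
Let $\eps>0$, and let $\omega\colon(0,1]\to[1,\infty)$ satisfy $\omega(t)\to\infty$ as $t\downarrow0$. There are a compact set $P\subset\R^2$ containing $0$ and a multifunction $\Gamma\colon P\tto\R^2$ with nonempty closed values such that $\Gamma$ is Lipschitz with respect to $d_H$,
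\begin{equation}\label{weak}
\dist\big(y+t(z-y);\Gamma(p)\big)\le\eps t\,\omega(t)|z-y|\quad\text{for all }p\in P,\ y,z\in\Gamma(p),\ t\in(0,1],
\end{equation}
and $\Gamma$ has no Lipschitz selection on any neighborhood of $0$ in $P$.
\end{Theorem}
\begin{proof}
Choose increasing even integers $q_k\ge8$ such that $\omega(t)\ge k$ for $t\le1/q_k$. Put $N_1:=1$ and $N_{k+1}:=q_kN_k$, and consider the $1$-periodic function of Weierstrass type
\[
f:=\sum_{k\ge1}f_k,\qquad f_k(s):=N_k^{-1}\cos(2\pi N_ks).
\]
For $\ell\ne0$ and $t\in(0,1]$ we have
\[
\big|f_k(s+t\ell)-f_k(s)-t\big(f_k(s+\ell)-f_k(s)\big)\big|\le\min\big\{2\pi^2N_kt\ell^2,\ 4\pi t|\ell|,\ 2/N_k\big\}.
\]
Use the first bound when $N_k\le1/|\ell|$ and the third when $N_k\ge1/(t|\ell|)$. These terms sum to at most $25t|\ell|$. The number of remaining indices is at most $1+\#\{k\mid q_k\le1/t\}\le2\omega(t)$, and for them we use the second bound. The total is at most $60t\omega(t)|\ell|$. Hence the graph $K$ of $\eps f/60$ satisfies the inequality in \eqref{weak}, as do its translates and dilates.

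The function $f$ is nowhere differentiable. Indeed, given $s_0$, choose $s\in N_k^{-1}\mathbb Z$ within $1/N_k$ of $s_0$, and form the central second difference of $f$ at $s$ with step $1/(2N_k)$. The term $f_k$ contributes $-4/N_k$. The later terms contribute $0$, since $q_k$ is even. The earlier ones contribute at most $\pi^2/(7N_k)$ in absolute value. Thus the second difference is not $o(1/N_k)$, as it would be if $f$ were differentiable at $s_0$. In particular, $f$ has unbounded variation on every nondegenerate interval, so every Lipschitz path in $K$ is constant.

Let $P$ consist of the origin and the circles about it of radii $\lambda=2^{-i}$, $i\ge1$. With $e_1=(1,0)$, define
\[
\Gamma(0):=\R\times\{0\},\qquad\Gamma\big(\lambda(\cos2\pi\tau,\sin2\pi\tau)\big):=\lambda(K+\tau e_1).
\]
This is well defined by periodicity, and $\Gamma$ is Lipschitz on each circle with a common constant. The values over the circle of radius $\lambda$ are within Hausdorff distance $O(\lambda)$ of $\Gamma(0)$, while this circle is at distance at least $\lambda/2$ from the rest of $P$. Hence $\Gamma$ is Lipschitz on $P$. If $x(\cdot)$ were a Lipschitz selection on one of the circles, then
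\[
\tau\mapsto\lambda^{-1}x\big(\lambda(\cos2\pi\tau,\sin2\pi\tau)\big)-\tau e_1,\qquad0\le\tau\le1,
\]
would be a Lipschitz path in $K$ whose endpoints differ by $e_1$. This is impossible.
\end{proof}

\section{Robinson Stability and Lipschitz Restoration of Feasibility}

We now return to system \eqref{pcs}. Fix any neighborhood $W$ of $\xb$, and measure changes of the data by
\[
\vartheta(p,p'):=\sup_{z\in W}\|g(p,z)-g(p',z)\|\in[0,\infty].
\]

\begin{Theorem}[Robinson stability via restoration operators]\label{thm:rs}
Under the standing assumptions the following statements are equivalent:

{\bf(i)} System \eqref{pcs} is Robinson stable at $(\pb,\xb)$.

{\bf(ii)} There are neighborhoods $V$ of $\pb$ and $U$ of $\xb$, a constant $L$, and a mapping $R\colon V\times U\to X$ such that for all $p,p'\in V$ and $x,x'\in U$ we have
\begin{gather}
R(p,x)\in\Gamma(p),\qquad\|R(p,x)-x\|\le L\dist\big(g(p,x);C\big),\label{R1}\\
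\|R(p,x)-R(p',x')\|\le L\big(\|x-x'\|+\vartheta(p,p')\big).\label{R2}
\end{gather}

If $X=\R^n$ and {\rm(i)} holds with modulus $\kappa$, then we can take
\begin{equation}\label{canon}
R(p,x)=\sigma\Big(\Gamma(p)\cap\B\big(x;2\dist(x;\Gamma(p))\big)\Big),
\end{equation}
and the right-hand side of \eqref{R2} can be replaced by $22L_n(|x-x'|+\kappa\vartheta(p,p'))$.
\end{Theorem}
\begin{proof}
Clearly \eqref{R1} implies \eqref{rs}. Conversely, let (i) hold with modulus $\kappa>0$. Write $r(p,x):=\dist(g(p,x);C)$, so that $r(p,x)\to0$ as $(p,x)\to(\pb,\xb)$. Choose a neighborhood $V_0$ of $\pb$ and a ball $U_0=\B(\xb;\rho_0)\subset W$ such that \eqref{rs} holds on $V_0\times U_0$ and $g(p,\cdot)-A$ is $1/(16\kappa)$-Lipschitz on $U_0$ for all $p\in V_0$.

{\em Step 1: corrections can be taken in a fixed finite-dimensional subspace.} By (A2), the image of the unit ball under $A$ has a finite $1/(8\kappa)$-net. Hence there is a finite-dimensional subspace $E\subset X$ with the following property: for each $u\in X$ there is $e\in E$ such that
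\[
\|e\|\le\|u\|\quad\text{and}\quad\|A(u-e)\|\le\|u\|/(8\kappa).
\]
We may assume that $k:=\dim E\ge1$. We use an iteration of Lyusternik--Graves type. Suppose that
\begin{equation}\label{start}
p\in V_0\quad\text{and}\quad\|x-\xb\|+4\kappa r(p,x)\le\rho_0,
\end{equation}
and let $r:=r(p,x)>0$. By \eqref{rs} there is $\xi\in\Gamma(p)$ with $\|\xi-x\|\le2\kappa r$. Choose $e\in E$ for $u:=\xi-x$ as above. Both $\xi$ and $x+e$ belong to $U_0$, and so
\[
r(p,x+e)\le\|g(p,x+e)-g(p,\xi)\|\le\frac{\|u\|}{8\kappa}+\frac{\|u-e\|}{16\kappa}\le\frac r2.
\]
The pair $(p,x+e)$ again satisfies \eqref{start}. Repeating this step, we obtain corrections whose sum converges in $E$. Since $g(p,\cdot)$ is continuous on $U_0$ and $C$ is closed, it follows that under \eqref{start} there is $e\in E$ with
\begin{equation}\label{corr}
x+e\in\Gamma(p)\quad\text{and}\quad\|e\|\le4\kappa r(p,x).
\end{equation}

Equip $E$ with a Euclidean norm satisfying $\|e\|\le|e|\le a\|e\|$ for some constant $a$, and use this norm for distances in $E$. For $p\in V_0$ and $\|x-\xb\|\le\rho_0/2$ define the compact set
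\[
K(p,x):=\big\{e\in E\bigm|\|e\|\le\rho_0/2,\ x+e\in\Gamma(p)\big\}.
\]
Applying \eqref{corr} at $x+e$ gives, with $\kappa':=4a\kappa$,
\begin{equation}\label{fiber}
\dist\big(e;K(p,x)\big)\le\kappa'r(p,x+e)\quad\text{for all }(p,x,e)\text{ near }(\pb,\xb,0).
\end{equation}
In particular, $K(p,x)$ is nonempty for $(p,x)$ near $(\pb,\xb)$, and its distance from the origin tends to $0$ as $(p,x)\to(\pb,\xb)$.

{\em Step 2: the pairs $(K(p,x),0)$ are admissible.} Fix $\mu\in(0,1)$. Let $(p,x)$ be close to $(\pb,\xb)$, and let $e,e'\in K(p,x)$ be close to $0$. The points $y:=g(p,x+e)$ and $y':=g(p,x+e')$ belong to $C$ and are close to $g(\pb,\xb)$. For $t\in[0,1]$ and $e_t:=e+t(e'-e)$, assumptions (A1) and (A3) give
\begin{gather*}
\|g(p,x+e_t)-y-t(y'-y)\|\le2\mu t\|e'-e\|,\\
\dist\big(y+t(y'-y);C\big)\le\mu t\|y'-y\|\le\mu(\|A\|+1)t\|e'-e\|.
\end{gather*}
Combining these estimates with \eqref{fiber}, we obtain
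\begin{equation}\label{chordK}
\dist\big(e_t;K(p,x)\big)\le\kappa'\mu(\|A\|+3)\,t|e'-e|.
\end{equation}
Choose $\mu$ with $\kappa'\mu(\|A\|+3)\le\eps_k/8$. Then the sets $K(p,x)$ with $(p,x)$ near $(\pb,\xb)$ are $(\eps_k/8)$-convex on a common neighborhood of $0$. By the last assertion of Step~1, the pair $(K(p,x),0)$ is admissible in $E$ for all $(p,x)$ sufficiently close to $(\pb,\xb)$.

{\em Step 3: construction of $R$.} Define
\[
R(p,x):=x+\Pi\big(K(p,x),0\big).
\]
Then \eqref{R1} follows from Theorem~\ref{thm:ret} and \eqref{fiber}. If $(p,x)$ and $(p',x')$ are close to $(\pb,\xb)$, every $e\in T(K(p,x),0)$ is close to $0$. Thus \eqref{fiber} gives
\begin{align*}
\dist\big(e;K(p',x')\big)&\le\kappa'\|g(p',x'+e)-g(p,x+e)\|\\
&\le\kappa'\Big(\vartheta(p,p')+\big(\|A\|+\tfrac1{16\kappa}\big)\|x-x'\|\Big).
\end{align*}
The same bound holds with the two pairs interchanged. Theorem~\ref{thm:ret} now yields \eqref{R2}.

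Finally, let $X=\R^n$. Then Step~1 is unnecessary. The compact sets $K(p):=\Gamma(p)\cap U_0$ satisfy $\dist(x;K(p))=\dist(x;\Gamma(p))\le\kappa r(p,x)$ near $(\pb,\xb)$. The computation leading to \eqref{chordK} shows that the pairs $(K(p),x)$ are admissible there. For $z\in T(K(p),x)$ we have $\dist(z;K(p'))\le\kappa r(p',z)\le\kappa\vartheta(p,p')$. Hence Theorem~\ref{thm:ret} applies with $\delta=\kappa\vartheta(p,p')$. Since $\B(x;2\dist(x;\Gamma(p)))\subset U_0$ near $(\pb,\xb)$, the point $\Pi(K(p),x)$ is given by \eqref{canon}.
\end{proof}

The operator \eqref{canon} depends only on the feasible sets and not on their description. The following consequence strengthens the conclusion of \cite[Theorem~5.1]{GM} when $C$ is subsmooth.

\begin{Corollary}[Lipschitz implicit function theorem]\label{cor:ift}
In addition to the standing assumptions, let $P$ be a metric space, let $g$ be Lipschitz near $(\pb,\xb)$, and let \eqref{pcs} be Robinson stable at this point. Then there are neighborhoods $V$ of $\pb$ and $U$ of $\xb$ and a Lipschitz mapping $R\colon V\times U\to X$ with
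\[
\Gamma(p)\cap U\subset R(p,U)\subset\Gamma(p)\quad\text{for all }p\in V.
\]
Through each $(p_0,x_0)\in\gph\Gamma\cap(V\times U)$ passes the Lipschitz selection $R(\cdot,x_0)$. If $X=\R^n$, $P\subset\R^m$, and $\gph\Gamma$ is definable, then $R$ can be chosen definable.
\end{Corollary}
\begin{proof}
For small $W$, the quantity $\vartheta(p,p')$ is bounded near $\pb$ by a multiple of the distance between $p$ and $p'$. By \eqref{R1}, $R(p,x)=x$ for $x\in\Gamma(p)\cap U$. In the definable case take balls for $U$ and $V$ and use \eqref{canon}.
\end{proof}

When $P=\R^m$, the definable selections obtained here are directionally differentiable and semismooth by \cite{BDL}. Corollary~\ref{cor:ift} also applies to implicit differential inclusions $g(t,y,\dot y)\in C$ by taking $p=(t,y)$. Locally it turns them into Lipschitz control systems $\dot y=R(t,y,u)$, although the velocity sets need not be convex.

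We next examine the assumptions. The first and third examples use standard constructions.

\begin{Example}[a branched covering]\label{ex:cover}
Define $f\colon\R^2\to\R^2$ by
\[
f(x):=\big(|x_1|-|x_2|,\ |x_1+x_2|-|x_1-x_2|\big).
\]
This mapping is even and is linear on eight sectors. It sends $(1,0)$, $(1,1)$, $(0,1)$, $(-1,1)$ to $(1,0)$, $(0,2)$, $(-1,0)$, $(0,-2)$, respectively. Hence $\Gamma:=f^{-1}$ is Lipschitz in the Hausdorff metric, with some constant $\ell$. Over each circle about the origin its graph is a connected double covering, so $\Gamma$ has no continuous selection near $0$. We can describe $\Gamma$ in three ways.

The system $(x,p)\in\gph f$ has affine data, and it is Robinson stable because $\dist(x;\Gamma(p))\le(1+\ell)\dist((x,p);\gph f)$. Its constraint set is a union of eight convex polyhedra. Thus (A3) cannot be dropped.

The system $f(x)-p\in\{0\}$ is Robinson stable with modulus $\ell$. Thus (A1) cannot be replaced by Lipschitz continuity in $x$.

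Finally, $\Gamma$ is described by one inequality $\varphi(p,x)\le0$, where $\varphi\ge0$ is a $\mathcal C^\infty$ function vanishing exactly on $\gph\Gamma$. This system satisfies (A1)--(A3). Thus Robinson stability cannot be replaced in Corollary~\ref{cor:ift} by the Lipschitz-like property.
\end{Example}

\begin{Example}[unions of convex polyhedra]
Let $C\subset\R^l$ be a finite union of convex polyhedra. Near $\bar c\in C$ it coincides with $\bar c+S$, where $S$ is a finite union of convex polyhedral cones. If $S$ is convex, then $C$ and $C\times\R^2_+$ are subsmooth at the corresponding points. Otherwise there are distinct $a,b\in S$ such that the open segment between them misses $S$. For $p\ge0$ and $x\in\R$ consider
\[
\big(\bar c+pa+x(b-a),\ x,\ p-x\big)\in C\times\R^2_+.
\]
For small $p$ we have $\Gamma(p)=\{0,p\}$. Hoffman's error bound, applied to each cone in $S$, bounds $\dist((p,x);\gph\Gamma)$ near $(0,0)$ by a multiple of the residual. Since $\Gamma$ is Lipschitz, RS follows. But no continuous mapping retracts $[0,p]$ onto $\{0,p\}$ for $p>0$. Hence, if bounds on the variables are allowed, local convexity of such a set $C$ is necessary for Theorem~\ref{thm:rs} to hold for all smooth systems.
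\end{Example}

\begin{Example}[a noncompact derivative]
Let $A\colon\ell^1\to\ell^2$ be a bounded linear surjection. The system $Ax-p\in\{0\}$ with $p\in\ell^2$ is Robinson stable by the open mapping theorem, and it satisfies (A1) and (A3). A Lipschitz mapping from an open subset of $\ell^2$ into $\ell^1$ is G\^ateaux differentiable at some point \cite[Chapter~6]{BL}. The derivative of a local Lipschitz selection would therefore be a bounded linear right inverse of $A$. This is impossible, since $\ell^2$ does not embed in $\ell^1$. Thus (A2) cannot be dropped.
\end{Example}

\section{Applications to Global Solvability}

Formula \eqref{canon} does not involve a reference point, so the local operators fit together. Recall that a continuous mapping is a {\em Hurewicz fibration} if it has the homotopy lifting property for all spaces. A mapping that is such a fibration over a neighborhood of each point of a paracompact base is a fibration globally \cite{Hur}.

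\begin{Theorem}[global structure of Robinson stable systems]\label{thm:global}
Let $P$ be a metric space and $X=\R^n$. Suppose that $g$ and $\nabla_xg$ are continuous on $P\times\R^n$, that $C$ is subsmooth at each of its points, and that \eqref{pcs} is Robinson stable at each point of $G:=\gph\Gamma\ne\emptyset$. Then:

{\bf(i)} If $g$ is locally Lipschitz, then for every continuous selection $s$ of $\Gamma$ and every continuous $\tau\colon P\to(0,\infty)$ there is a locally Lipschitz selection $\tilde s$ with $|\tilde s-s|<\tau$.

{\bf(ii)} If the projection $\pi\colon G\to P$ is proper, then it is a Hurewicz fibration. In this case the sets $\Gamma(p)$ over a path component of $P$ are homotopy equivalent. If moreover $P$ is contractible, then $\Gamma$ has a continuous selection on all of $P$, which can be chosen locally Lipschitz if $g$ is.

{\bf(iii)} If $P$ is a compact convex subset of a normed space, $G$ is compact, and $g$ is locally Lipschitz, then through each point of $G$ passes a Lipschitz selection defined on all of $P$. It can be chosen definable if $P\subset\R^m$ and $G$ is definable.
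\end{Theorem}
\begin{proof}
Apply Theorem~\ref{thm:rs} at each point of $G$, taking a small closed ball for $W$. Since $W$ is compact, $\vartheta(p,p')\to0$ as $p'\to p$. Hence \eqref{canon} defines a continuous mapping $R$ on an open set $O\supset G$, and $R$ can be taken locally Lipschitz if $g$ is. On $O$ we have $R(p,x)\in\Gamma(p)$ and $|R(p,x)-x|\le2\dist(x;\Gamma(p))$.

To prove (i), use a locally Lipschitz partition of unity \cite{LV} to find a locally Lipschitz mapping $f\colon P\to\R^n$ with
\[
|f(p)-s(p)|<\min\big\{\tau(p)/3,\ \dist\big((p,s(p));(P\times\R^n)\setminus O\big)\big\}\quad\text{for all }p\in P,
\]
where the product carries the sum metric. Then $\tilde s(p):=R(p,f(p))$ is a locally Lipschitz selection, and $|\tilde s-s|\le3|f-s|<\tau$.

To prove (ii), fix $\pb\in P$. Since $\Gamma(\pb)$ is compact, there are open sets $V\ni\pb$ and $U\supset\Gamma(\pb)$ with $V\times U\subset O$. A proper mapping between metric spaces is closed, so after shrinking $V$ we have $\Gamma(p)\subset U$ for all $p\in V$. Let $H\colon Z\times[0,1]\to V$ be a homotopy, and let $x_0\colon Z\to\R^n$ be continuous with $x_0(z)\in\Gamma(H(z,0))$. Then
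\[
(z,t)\mapsto\big(H(z,t),\,R(H(z,t),x_0(z))\big)
\]
lifts $H$ and has the prescribed initial values. Thus $\pi$ is a fibration over $V$, and hence over $P$. The homotopy equivalence of fibers is a standard property of fibrations. If $P$ is contractible, lift a homotopy from a constant mapping with value in $\pi(G)$ to the identity. This gives a continuous selection, to which (i) applies when $g$ is locally Lipschitz.

To prove (iii), fix $(\pb,\xb)\in G$. Choose an integer $N$ so large that $O$ contains all points within $(\diam P)/N$ of $G$. Define
\[
s_0(p):=\xb,\qquad s_j(p):=R\Big(\pb+\frac jN(p-\pb),\ s_{j-1}(p)\Big)\quad\text{for }j=1,\ldots,N.
\]
By induction, $s_j$ is well defined and locally Lipschitz, $s_j(p)\in\Gamma(\pb+\frac jN(p-\pb))$, and $s_j(\pb)=\xb$. Since $P$ is compact, $s_N$ is the required Lipschitz selection. In the definable case each $s_j$ is definable by \eqref{canon}.
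\end{proof}

The topological part of (ii) uses only the continuity of $R$, which is also accessible by Michael's methods \cite{Mic}. It should be compared with the theorem of Guddat, Jongen, and R\"uckmann \cite{GJR}, by which compact feasible sets of nonlinear programs keep their homeomorphism type under the Mangasarian--Fromovitz condition. Under Robinson stability the homeomorphism type can change, as the system $0\le x\le p$ with $p\ge0$ shows.

\section{Concluding Remarks}

We have shown that the Lipschitz selection property of convex sets in $\R^n$ extends to $\eps_n$-convex sets, by a finite and semialgebraic construction. Under (A1)--(A3), the error bound that defines Robinson stability can therefore always be realized by one Lipschitz operator.

Our constants are far from the known lower bounds. Already on convex sets, the Lipschitz constant of any selection is at least of order $\sqrt n$ \cite{PY}, whereas the bound on $L_n$ produced by our proof grows faster than exponentially. We do not know whether the order $\sqrt n$ can be attained on $\K_\eps$ for small $\eps$, or whether the threshold $\eps_n$ can be taken independent of $n$. The threshold plays no role in Sections~4 and 5, where $\eps$ can be made arbitrarily small by localization.

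The variational systems considered in \cite[Section~5]{GM} have constraint sets given by graphs of normal cone mappings, which are generally not subsmooth. The examples in Section~4 show that additional structure is needed for such constraint sets. It would be useful to identify the Robinson stable variational systems that admit Lipschitz selections of their solutions.

\end{document}
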